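# Minimax Regret Exponents of Risk-Averse Learning with Varying Risk Levels in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner minimizes the Conditional Value-at-Risk (CVaR) of a drifting random cost, at a risk level that is announced anew in each round. We determine the minimax expected dynamic regret up to logarithmic factors, jointly in the horizon $T$, the function variation and the risk-level variation. The result holds for bounded Lipschitz convex costs in any fixed dimension $d$, with known variation budgets, a fixed number of samples per round, and risk levels in a fixed range $[\alpha_{\min},1]$, where $0<\alpha_{\min}\le 1/2$. With gradient feedback, the exponents depend on the dimension. For a static cost and arbitrary risk levels, the rate is
$$T^{(3\cdot 2^{d-1}-1)/(5\cdot 2^{d-1}-1)},$$
that is, $T^{1/2},T^{5/9},T^{11/19},\dots$ for $d=1,2,3,\dots$. With function values alone, the rate is $T^{3/5}$ for every $d$. Gradients thus give a polynomial improvement in every dimension, although they do not improve the exponents when the risk level is fixed. The upper bound shares gradient samples among risk levels through a sparse network of line integrals.

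**Index Terms:** Conditional Value-at-Risk, dynamic regret, first-order optimization, minimax lower bounds, zeroth-order optimization.

## I. Introduction

Online convex optimization with noisy feedback is well understood when the objective is an expectation. If the objective has total variation $V_f$, the optimal dynamic regret with stochastic gradients is of order $\sqrt T+T^{2/3}V_f^{1/3}$ [3]. In fixed dimension, function values alone give the same exponents [4], [5]. In safety-critical problems the expectation is often replaced by CVaR [2], which can also be learned from values [6] or from gradients [7].

Wang, Wang and Johansson [1] introduced a model in which the risk level changes too, with total variation $V_\alpha$. They proved a first-order bound $\tilde{\mathcal O}(T^{2/3}(V_f+V_\alpha)^{1/3})$ and a zeroth-order bound $\tilde{\mathcal O}(T^{4/5}(V_f+V_\alpha)^{1/5})$. Both use polynomially many samples per round, and the first also assumes bounds on the density of the cost. They read the difference between the two bounds as the benefit of gradient information. Without lower bounds, however, two questions remain open. How much does a varying risk level cost, and how much of that cost do gradients remove?

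An announced risk level is a scalar context. For convex bandits with a general scalar Lipschitz context, the optimal exponent is $2/3$ [9]; see also [8]. CVaR has more structure, because its scaled optimal value is concave in the risk level. For concavely parameterized problems, $\mathcal O(\varepsilon^{-1/2})$ decisions suffice to be $\varepsilon$-optimal at all parameters [11]. Learning these decisions separately suggests the exponent $3/5$, which also occurs in semiparametric pricing [10]. Smooth solution paths can be learned faster offline [12]. Here the path need not be smooth, and each query incurs regret at the current risk level.

In this work, we answer both questions in every fixed dimension. For $\beta\in[0,1/2]$, define
$$
\begin{aligned}
\Psi_\beta={}&\sqrt T+T^{\frac23}V_f^{\frac13}\\
&+\min\Big\{T^{\frac{1+\beta}{2+\beta}}+T^{\frac{2+\beta}{3+\beta}}V_f^{\frac1{3+\beta}},\;\;
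T^{\frac{1+\beta}{2+\beta}}V_\alpha^{\frac{\beta}{2+\beta}}+T^{\frac23}V_f^{\frac{1-\beta}3}V_\alpha^{\frac\beta3}\Big\},
\end{aligned}\tag{1}
$$
with $0^0=1$. We consider bounded Lipschitz convex costs, known budgets, a fixed number of samples per round, and a fixed $\alpha_{\min}\le1/2$. Our contributions are as follows.

1. With first-order feedback, the minimax expected dynamic regret is $\Psi_{\beta_d}$ up to logarithmic factors, where
$$\beta_d=\tfrac12-2^{-d}.$$
The algorithm needs one sample per round and no density assumption. See Theorems 1 and 2.
2. With zeroth-order feedback, it is $\Psi_{1/2}$ up to logarithmic factors. See Theorem 3. This baseline shows that the two feedback models are polynomially separated in every fixed dimension.

The first-order upper bound is the main result. A gradient sample at a random point of a segment estimates the difference between the values at its ends, with noise proportional to its length. Hence a segment of length $1/j$ with excess cost $j^2\varepsilon$ is as cheap to measure as a unit segment with excess cost $\varepsilon$. We use such segments to connect the decisions relevant to $K$ risk levels to about $K^{1-2^{1-d}}$ common hubs. Differences between hubs are measured once and reused at other risk levels.

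The construction uses several known tools: restarting [3], refinement of a context partition by visit counts [8], evaluation with adaptive precision [4], Minty's parameterization of monotone relations [13], and bundles [16] of greedy spanners [15]. The hubs are found by fixing one coordinate at a time, in the spirit of iterated rounding [14]. The lower bounds use Assouad's method [17].

Section II formulates the problem. Sections III and IV treat first- and zeroth-order feedback. Section V concludes, and the Appendix contains the auxiliary proofs.

**Notations:** We write $\|\cdot\|$ for the $\ell_\infty$ norm, $p[c]$ or $p_c$ for a coordinate, and $[u]_+=\max\{u,0\}$. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide constants that depend only on $d$, $\alpha_{\min}$ and the number $n$ of samples per round. The symbol $\tilde{\mathcal O}$ also hides a factor $(\log T)^{\mathcal O(d)}$.

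## II. Problem Formulation

Let $\mathcal X\subseteq[0,1]^d$ be a known nonempty compact convex set. Let $J_t(x,\xi)$, $t=1,\dots,T$, be measurable costs, where the noise $\xi$ has a fixed law.

**Assumption 1.** For all $t$ and $\xi$, the function $J_t(\cdot,\xi):\mathcal X\to[0,1]$ is convex. It has a measurable subgradient $\nabla J_t(x,\xi)$ with $\|\nabla J_t(x,\xi)\|_1\le1$.

Other bounds on the diameter, the costs and the gradients reduce to these by rescaling.

**Assumption 2.** The costs and the risk levels $\alpha_t\in[\alpha_{\min},1]$, where $\alpha_{\min}>0$, are fixed before play. For known $T\ge2$, $V_f\in[0,T-1]$ and $V_\alpha\ge0$,
$$
\sum_{t=2}^T\sup_{x\in\mathcal X}\mathbb E_\xi|J_t(x,\xi)-J_{t-1}(x,\xi)|\le V_f,\qquad \sum_{t=2}^T|\alpha_t-\alpha_{t-1}|\le V_\alpha .
$$

These are the two variation measures of [1]. Taking $V_\alpha=T$ allows every sequence of risk levels.

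### A. CVaR and regret

The CVaR at level $\alpha_t$ is the mean of the worst $\alpha_t$-fraction of outcomes. By [2], it equals
$$
C_t(x)=\min_{\nu\in[0,1]}\Big\{\nu+\frac{F_t(x,\nu)}{\alpha_t}\Big\},\qquad F_t(x,\nu)=\mathbb E_\xi[J_t(x,\xi)-\nu]_+ .\tag{2}
$$
The function $F_t$ is convex and continuous on $\mathcal Z=\mathcal X\times[0,1]$.

In round $t$, the learner sees $\alpha_t$ and plays $x_t\in\mathcal X$. Then $n$ fresh independent copies $\xi_t^i$ of the noise are drawn, but not revealed. With *first-order feedback*, the learner observes $J_t(x_t,\xi_t^i)$ and $\nabla J_t(x_t,\xi_t^i)$. With *zeroth-order feedback*, it observes only the values. The dynamic regret is
$$
\mathrm{DR}(T)=\sum_{t=1}^T\Big(C_t(x_t)-\min_{x\in\mathcal X}C_t(x)\Big).
$$

### B. The critical accuracy

For $\varepsilon\in(0,1]$, set
$$
S=1+\frac{V_f}{\varepsilon},\qquad \rho=\max\Big\{\varepsilon,\min\Big\{1,\frac{V_\alpha}S\Big\}\Big\},\qquad K=\sqrt{\rho/\varepsilon}.\tag{3}
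$$
Informally, there are $S$ periods in which the cost is nearly static. In each period the risk level has range $\rho$, and about $K$ decisions are needed. Note that $1\le K\le\varepsilon^{-1/2}$.

**Lemma 1.** For each $\beta\in[0,1/2]$, the equation
$$T\varepsilon^2=SK^{2\beta}\tag{4}$$
has a unique solution $\varepsilon\in[T^{-1/2},1]$, and $T\varepsilon\asymp\Psi_\beta$.

The proof is in the Appendix.

## III. First-Order Case

Throughout this section, $\varepsilon$ solves (4) with $\beta=\beta_d$. Set
$$
\tau=\lceil T/S\rceil,\quad L=\lceil\log_2(4T)\rceil,\quad Q=K^{2^{1-d}},\quad N_i=Q^{2^{i-2}}\ \ (2\le i\le d).
$$
The exponent $\beta_d$ comes from the identities
$$
N_i=Q\,N_2\cdots N_{i-1},\qquad N_2\cdots N_d=K/Q=K^{2\beta_d}.\tag{5}
$$

### A. First-order algorithm

**Epochs and cells.** An epoch that starts at time $t_0$ ends after $\tau$ rounds, or just before the first round with $|\alpha_t-\alpha_{t_0}|>\rho$, whichever comes first. All data are then discarded.

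Within an epoch, the interval $[\alpha_{t_0}-\rho,\alpha_{t_0}+\rho]$ is partitioned into *cells*, initially one. Round $t$ is given to the cell $I_t$ that contains $\alpha_t$. A cell of width $s$ is replaced by its two halves once it has received $\lceil\tau\varepsilon/s\rceil$ rounds. The cells therefore depend only on the risk levels. We write $\alpha_I$ for the midpoint of $I$.

For the analysis, let $F=F_{t_0}$. For $z=(x,\nu)\in\mathcal Z$ and $\alpha\in[-1,2]$, define
$$
\begin{aligned}
\phi(\alpha)&=\min_{z\in\mathcal Z}\{F(z)+\alpha\nu\},\\
g_\alpha(z)&=F(z)+\alpha\nu-\phi(\alpha),\qquad G_\alpha(x)=\min_{\nu\in[0,1]}g_\alpha(x,\nu).
\end{aligned}
$$
Both $g_\alpha$ and $G_\alpha$ are convex, with values in $[0,3]$. If $v$ is the function variation within the epoch, then $|F_t-F|\le v$ during the epoch. By (2),
$$
C_t(x)-\min_{\mathcal X}C_t\le\big(G_{\alpha_t}(x)+2v\big)/\alpha_{\min}.\tag{6}
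$$

**Search.** Each cell $I$ minimizes $g_{\alpha_I}$ with its own copy of the following routine. A *request* $(z,z',\eta)$ asks for the difference of the values at $z'$ and $z$, with precision $\eta$.

**Lemma 2.** There are a number $\kappa\in(0,1/2]$ with $1/\kappa=\tilde{\mathcal O}(1)$ and a deterministic routine, depending only on $\mathcal Z$, $\varepsilon$ and $T$, with the following properties.

1. Whatever answers it receives, it makes $\tilde{\mathcal O}(1)$ successive requests and outputs a point $\hat z\in\mathcal Z$. Each precision is a power of two in $[\kappa\varepsilon/4,1]$.
2. Let $g:\mathcal Z\to[0,3]$ be continuous and convex with minimum $0$, and let $\mu\ge0$. Suppose that each answer so far was within $\eta+\mu$ of the requested difference $g(z')-g(z)$. Then the next request satisfies $g(z),g(z')\le10(\eta+\mu)/\kappa$, or the output satisfies $g(\hat z)\le\varepsilon+\mu/\kappa$.

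The proof is in the Appendix.

A *group* consists of all requests in the epoch that have the same cell width, the same position in the routine's sequence, and the same precision. There are $\tilde{\mathcal O}(1)$ groups, and each contains at most one request per cell. The table and graphs below are kept separately for each group.

**Hubs.** A *scale* is a number $r_l=2^l/Q\le1$ with $l\in\{0,1,\dots\}$. Consider a request of cell $I$ with $z=(x,\nu)$ and $z'=(x',\nu')$, and a scale $r\le\|x-x'\|$. Put
$$N_1=1/r,\qquad j_i=rN_i,$$
so that $1=j_1\le\dots\le j_d\le rK$. Algorithm 1 moves $x$ to a point called a *hub*. It uses no samples, and its table persists between calls.

> **Algorithm 1:** $\mathrm{Hub}(z,z',r)$
>
> Set $p_0=x$. For $i=1,\dots,d$:
>
> 1. If $i=1$, set $q=x'$. Otherwise form the key
> $$\big(r,\ i,\ \lfloor K\sigma/j_i\rfloor,\ (c_l,\,p_{i-1}[c_l])_{l<i}\big).$$
> If the key is new, store $p_{i-1}$ under it. Let $q$ be the point stored under the key.
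> 2. If $\|q-p_{i-1}\|<1/N_i$, set $p_i=q$ and return $p_i$.
> 3. Choose a coordinate $c_i$ in which $q$ and $p_{i-1}$ differ most. Let $p_i$ be the first point on the segment from $p_{i-1}$ to $q$ with $N_i\,p_i[c_i]\in\mathbb Z$.
> 4. If $i=1$, let $(p_1,\nu_1)$ be the corresponding point of $[z,z']$. Call $p_1$ the *anchor* of this call and $\sigma=\alpha_I/\rho-\nu_1$ its *label*.
>
> Return $p_d$.

Step 2 never applies when $i=1$. Each segment $[p_{i-1},p_i]$ has length at most $1/N_i=r/j_i$. We give it *weight* $j_i$.

**Links.** Suppose that $\|x-x'\|\ge r_0$, and let $r_k$ be the largest scale not exceeding $\|x-x'\|$. For $l\le k$, compute $u_l=\mathrm{Hub}(z,z',r_l)$ and $u_l'=\mathrm{Hub}(z',z,r_l)$. The *links* of the request are the consecutive pairs in the chain
$$x,\ u_0,\ \dots,\ u_k,\ u_k',\ \dots,\ u_0',\ x'.\tag{7}$$
The two outer links have scale $r_0$. The links between levels $l$ and $l+1$ have scale $r_l$, and the middle link has scale $r_k$.

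The *route* of a link joins its ends along the paths produced by Algorithm 1, passing through $x$ or $x'$. The route of the middle link also uses $[x,x']$, with weight $1$. If $\|x-x'\|<r_0$, the request has the single link $(x,x')$, with scale $r_0$ and route $[x,x']$ of weight $1$.

A request has fewer than $2L$ links. A route of scale $r$ has at most $2d+1$ oriented segments $e$. Identifying a segment with its displacement vector, we have
$$\|e\|\le2r/j_e,\qquad 1\le j_e\le2rK,\tag{8}$$
where $j_e$ is its weight.

**Measuring a link.** One measurement takes one round. With probability $\pi_e=1/((2d+1)j_e^2)$, select segment $e$, play a uniform point $x_t$ of it, and record the function
$$
Y(\omega)=\pi_e^{-1}\,\mathbf 1\{J_t(x_t,\xi_t)>\omega\}\,\langle\nabla J_t(x_t,\xi_t),e\rangle,\qquad\omega\in[0,1].
$$
With the remaining probability, play $x$ and record $Y\equiv0$.

The vector $\mathbf 1\{J_t>\omega\}\nabla J_t$ is a subgradient of $[J_t-\omega]_+$. Integrating it along the route of a link $(u,u')$ and using (8), we obtain
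$$
\mathbb EY(\omega)=F_t(u',\omega)-F_t(u,\omega),\qquad \mathbb EY(\omega)^2\lesssim r^2,\qquad |Y(\omega)|\lesssim r^2K.\tag{9}
$$
The mean does not depend on the route, and (9) holds at every threshold $\omega$. A measurement made by one cell can therefore be used by another.

**Answering a request.** Let $\Gamma$ be a sufficiently large constant multiple of $L^4/\kappa$. For each scale $r$, the group keeps
$$m_r=\lceil\Gamma r^2/(\eta\varepsilon)\rceil$$
graphs, initially without edges, whose vertices are the ends of its links of scale $r$. A link is *resolved* in a graph if its ends are joined by a path of at most $2L$ edges.

While some link of a request is unresolved in some graph of its scale, the cell measures the link and adds it to that graph as an edge carrying the record $Y$. In addition, the cell plays $x$ for $\lceil\Gamma|\nu-\nu'|/\eta^2\rceil$ *direct* rounds. The request is then *complete*.

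The answer is based on the identity
$$
g_{\alpha_I}(z')-g_{\alpha_I}(z)=\big[F(x',\nu')-F(x,\nu')\big]+\big[F(x,\nu')-F(x,\nu)\big]+\alpha_I(\nu'-\nu).\tag{10}
$$
The first bracket telescopes over the links. To estimate the term of one link, take a shortest path between its ends in each of the $m_r$ graphs, sum the records $Y(\nu')$ along it with the signs given by the orientation, and average over the graphs. The second bracket is estimated by the average of $[J_t-\nu']_+-[J_t-\nu]_+$ over the direct rounds, or by $0$ if $\nu=\nu'$. All ties are broken by fixed rules that ignore the records.

> **Algorithm 2:** First-order learning with shared line integrals
>
> For $t=1,\dots,T$:
>
> 1. Observe $\alpha_t$, start a new epoch if required, and find $I_t$.
> 2. While the pending request of $I_t$ is complete, answer it and continue the routine. Construct the links of each request when it is issued.
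> 3. If the routine has output $\hat z=(\hat x,\hat\nu)$, play $\hat x$. Otherwise spend the round on one missing link measurement or direct round.
> 4. Bisect $I_t$ if it has reached its quota. Its pending request is then abandoned, and each half starts a new routine.

### B. Regret analysis

Fix an epoch. The first lemma collects the consequences of the concavity of $\phi$. For a cell $I$ of width $s$, let
$$D_I=2\phi(\alpha_I)-\phi(\alpha_I-s/2)-\phi(\alpha_I+s/2)\ge0 .$$

**Lemma 3.** The following statements hold.

1. There are $\mathcal O(L)$ cell widths, and at most $\min\{4s/\varepsilon,3K\}$ cells of width $s$.
2. We have $G_{\alpha_t}\le2G_{\alpha_{I_t}}+D_{I_t}$. Moreover, the sum of $D_{I_t}$ over the epoch is $\tilde{\mathcal O}(\tau\varepsilon+1)$.
3. For some cells $I$ of a common width, let $(x_I,\nu_I)$ and $(x_I',\nu_I')$ be points at which $g_{\alpha_I}\le\Delta$. Then $\sum_I|\nu_I-\nu_I'|\le1+16\Delta/\varepsilon$.
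4. Suppose that $g_\alpha(x,\nu)\le\Delta$ and $g_{\alpha'}(x',\nu')\le\Delta$. Put $\sigma=\alpha/\rho-\nu$ and $\sigma'=\alpha'/\rho-\nu'$. Then $G_\alpha(x')\le2\Delta+\rho(\sigma-\sigma')^2$.

The proof is in the Appendix.

Set $\mu=8L^2v$ and $\Delta_\eta=10(\eta+\mu)/\kappa$. We call a request $(z,z',\eta)$ of cell $I$ *valid* if $g_{\alpha_I}(z),g_{\alpha_I}(z')\le\Delta_\eta$. The next lemma is the central step. It shows that there are few hubs and that they are cheap to reach.

**Lemma 4.** In each group, the following statements hold.

1. The links of scale $r$ have $\mathcal O(K/(Qr^2))$ distinct ends in total.
2. Suppose that all requests of the group so far are valid. If cell $I$ measures a link in round $t$, then the conditional expectation of $G_{\alpha_I}(x_t)$ given the past is at most $2\Delta_\eta+d^2\varepsilon$.

*Proof.* 1) In iteration $i$ of Algorithm 1, the points $q$ and $p_{i-1}$ agree in coordinates $c_1,\dots,c_{i-1}$. Thus $c_i$ is a new coordinate, and each earlier coordinate $c_l$ stays in $N_l^{-1}\mathbb Z\cap[0,1]$.

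All labels lie in an interval of length $3$, and $j_i\le K$. By (5), the number of possible keys with given $r$ and $i\ge2$ is therefore at most a constant times
$$
\frac K{j_i}\,N_1N_2\cdots N_{i-1}=\frac{K}{rN_i}\cdot\frac1r\cdot\frac{N_i}{Q}=\frac K{Qr^2}.
$$
A hub returned in Step 2 is the unique point stored under one of these keys. Any other hub has all $d$ coordinates on their grids, and there are $\mathcal O(N_1\cdots N_d)=\mathcal O(K/(Qr))$ such points.

The ends of links of scale $r$ are hubs computed at scales $r$ and $2r$. At scale $r_0$ they also include at most $6K$ request points. Since $K\le KQ=K/(Qr_0^2)$, the claim follows.

2) Consider a call of Algorithm 1 by cell $I$, with scale $r$ and label $\sigma$. We claim that $p_i$ lies in the convex hull of those anchors, from this and earlier calls, whose labels are within $(j_2+\dots+j_i)/K$ of $\sigma$.

For $i=1$ this is immediate. For $i\ge2$, the point $q$ is the point $p_{i-1}$ of a call with the same scale and with label within $j_i/K$ of $\sigma$. As $p_i\in[p_{i-1},q]$, the claim follows by induction on $i$.

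By validity and convexity, every anchor, together with its threshold $\nu_1$, has gap at most $\Delta_\eta$ for its own cell. Apply Lemma 3(4) to the present anchor and any anchor in the hull. At the latter,
$$G_{\alpha_I}\le2\Delta_\eta+\rho\,(dj_i/K)^2=2\Delta_\eta+d^2j_i^2\varepsilon.$$
By convexity, this bound holds on all of $[p_{i-1},p_i]$. On $[x,x']$ we have $G_{\alpha_I}\le\Delta_\eta$. The conditional expectation is thus at most
$$2\Delta_\eta+d^2\varepsilon\sum_e\pi_ej_e^2\le2\Delta_\eta+d^2\varepsilon.\qquad\blacksquare$$

**Lemma 5.** A group with precision $\eta\ge\mu$ uses $\tilde{\mathcal O}(K/(Q\eta\varepsilon))$ rounds during the time in which all its requests are valid.

*Proof.* An edge is added only if its ends are at graph distance greater than $2L$. Hence no graph has a cycle of length at most $2L$.

Suppose that a graph had more than twice as many edges as vertices. Repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. Having no short cycles, this subgraph would contain more than $2^L\ge4T$ vertices. This is impossible, since there are at most $T$ edges.

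By Lemma 4, each graph of scale $r$ therefore has $\mathcal O(K/(Qr^2))$ edges. Since $r^2\ge Q^{-2}\ge\varepsilon$, we have $m_r\lesssim\Gamma r^2/(\eta\varepsilon)$. Summing over at most $L$ scales gives $\tilde{\mathcal O}(K/(Q\eta\varepsilon))$ link measurements.

By Lemma 3(1) and 3(3), the number of direct rounds is at most
$$3K+\Gamma\,(1+16\Delta_\eta/\varepsilon)/\eta^2 .$$
This is $\tilde{\mathcal O}(1/(\eta\varepsilon))$, because $K\le1/\varepsilon$, $\Delta_\eta\le20\eta/\kappa$ and $\kappa\varepsilon/4\le\eta\le1$. ∎

**Lemma 6.** With probability $1-\mathcal O(1/T)$, every answer in the epoch has error at most $\eta+\mu$.

*Proof.* We first deal with adaptivity. For each round $t$ and each position $p$ in the routine, draw in advance an independent copy of the noise and of the learner's randomness. A round spent on a request in position $p$ uses copy $(t,p)$. This does not change the law of the process.

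The sequence $(I_t)$ is deterministic, and completeness depends on edges and counts but never on records. By induction on $p$, the copies with positions below $p$ thus determine all requests in position $p$, their links, the rounds spent on them, and the paths used to answer them. Conditionally on those copies, the observations made for position $p$ are independent, and the records satisfy (9).

The estimate for one link is a signed sum of at most $2Lm_r$ distinct records, divided by $m_r$. Each record has bias at most $2v$ relative to $F$, so the estimate has bias at most $4Lv$. Its variance is
$$\mathcal O(Lr^2/m_r)=\mathcal O\big(L\eta^2/(\kappa\Gamma)\big).$$
Each term has size $\mathcal O(r^2K/m_r)=\mathcal O(\eta/\Gamma)$, as $\varepsilon K\le1$. By Bernstein's inequality, the estimate deviates from its mean by more than $\eta/(2L)$ with probability at most $2\exp(-c\kappa\Gamma/L^3)$, where $c=c(d)>0$. By the choice of $\Gamma$, this is at most $T^{-2}$.

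The direct estimate averages terms bounded by $|\nu-\nu'|\le1$ and has bias at most $2v$. Hoeffding's inequality gives it the same deviation bound.

By (10), an answer is a known term plus at most $2L$ estimates. If none of them deviates, its error is at most $\eta+8L^2v$. Finally, the epoch contains at most $\tilde{\mathcal O}(K)=\mathcal O(T)$ estimates, and a union bound completes the proof. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with $d$ and $\alpha_{\min}$ fixed. With one first-order sample per round, Algorithm 2 achieves
$$\mathbb E\,\mathrm{DR}(T)=\tilde{\mathcal O}(\Psi_{\beta_d}),\qquad\beta_d=\tfrac12-2^{-d}.$$

*Proof.* Fix an epoch. Let $\mathcal E_t$ be the event that every answer given in this epoch before the action of round $t$ has error at most $\eta+\mu$. This event is determined by the past. By Lemma 6, its complement has probability $\mathcal O(1/T)$. On $\mathcal E_t$, Lemma 2 shows that all requests issued so far are valid.

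On $\mathcal E_t$, we bound the conditional expectation of $G_{\alpha_{I_t}}(x_t)$ in three cases.

- If the routine of $I_t$ has ended, it is $\tilde{\mathcal O}(\varepsilon+v)$ by Lemma 2.
- If the pending request has $\eta<\mu$, it is $\tilde{\mathcal O}(\varepsilon+v)$ by validity and Lemma 4.
- If $\eta\ge\mu$, it is $\tilde{\mathcal O}(\eta)$ for the same reasons, using $\varepsilon\le4\eta/\kappa$. By Lemma 5, all such rounds of one group contribute $\tilde{\mathcal O}(K/(Q\varepsilon))$.

There are $\tilde{\mathcal O}(1)$ groups. The rounds in which $\mathcal E_t$ fails contribute $\mathcal O(1)$ in expectation. By (6) and Lemma 3(2), the expected regret of the epoch is
$$\tilde{\mathcal O}\Big(\tau\varepsilon+\tau v+\frac K{Q\varepsilon}\Big).\tag{11}$$

At most $S$ epochs reach length $\tau$. If $\rho=1$, the risk level never ends an epoch. If $\rho<1$, it ends at most $V_\alpha/\rho\le S$ of them. Hence there are at most $3S$ epochs. Their variations $v$ sum to at most $V_f\le S\varepsilon$, and $\tau\le2T/S$ because $S\le T$. Summing (11) and using (4), (5) and Lemma 1 gives
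$$
\mathbb E\,\mathrm{DR}(T)=\tilde{\mathcal O}\big(T\varepsilon+SK^{2\beta_d}/\varepsilon\big)=\tilde{\mathcal O}(T\varepsilon)=\tilde{\mathcal O}(\Psi_{\beta_d}).\qquad\blacksquare
$$

### C. Lower bound

We now construct about $K/Q$ problems, one per risk level, such that gradients are unusually informative only where the regret is large.

Let $\mathcal X=[0,1]^d$. Choose grid sizes $M_i$ and weights $w_i$ by
$$M_1=w_1=1,\qquad M_i=w_i=\lfloor Q\rfloor^{2^{i-2}}\quad(2\le i\le d).\tag{12}$$
The index set $\mathcal K=\prod_i\{0,\dots,M_i-1\}$ has size $M$, and
$$M\le K^{2\beta_d}\lesssim M,\qquad w_iM_i\le K.\tag{13}$$
For $k\in\mathcal K$, define
$$
y_i^k(x)=M_ix_i-k_i-\tfrac12,\qquad P_k(x)=\sum_iw_i^2\,y_i^k(x)^2,\qquad \ell(x)=\sum_i3^iw_iM_ix_i .
$$
The open boxes $B_k=\{x:\|y^k(x)\|<1/2\}$ are disjoint. Let $x^k$ be the center of $B_k$, and let $\lambda_k=\ell(x^k)$.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$ and has support in $(-1/2,1/2)$. For $\theta\in\{-1,1\}^{\mathcal K}$ and $\gamma\in(0,1/2]$, set
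$$
f=\max_{k\in\mathcal K}\{2\lambda_k\ell-\lambda_k^2+P_k\},\qquad
\psi_k=y_1^k\prod_i\chi(y_i^k),\qquad
f_\theta=f+\gamma\sum_k\theta_k\psi_k .
$$

**Lemma 7.** If $\gamma$ is at most a small constant depending on $d$, then every $f_\theta$ is convex. Moreover, the function
$$R_{\theta,k}=f_\theta-2\lambda_k\ell-\min_{\mathcal X}(f_\theta-2\lambda_k\ell)$$
satisfies
$$R_{\theta,k}\ge P_k-\tfrac14,\qquad R_{\theta,k}\ge\tfrac{\gamma^2}4\,\mathbf 1\{\theta_ky_1^k\ge0\}.\tag{14}$$

We also need a standard form of adaptive testing bound. The squared Hellinger distance between densities $p$ and $p'$ is taken to be $1-\int\sqrt{pp'}$.

**Lemma 8.** Run one policy in two environments. Suppose that their observation laws in round $t$ at action $x$ have squared Hellinger distance at most $h_t(x)$. Then the total variation distance between the two transcripts is at most $\frac14+32\,\mathbb E\sum_th_t(x_t)$, with the expectation taken in either environment.

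Both lemmas are proved in the Appendix.

**Theorem 2.** Fix $d$, $n$ and $\alpha_{\min}\le1/2$, and let $\mathcal X=[0,1]^d$. For all $T$, $V_f$ and $V_\alpha$ as in Assumption 2, and every policy with $n$ first-order samples per round, there is an instance satisfying Assumptions 1 and 2 on which
$$\mathbb E\,\mathrm{DR}(T)\gtrsim\Psi_{\beta_d}.$$
The risk levels of the instance do not depend on the policy. They are nondecreasing when $V_f=0$.

*Proof.* In this proof, implied constants do not depend on $\gamma$ until it is fixed.

*The costs.* The noise consists of a fair coin and independent variables $\zeta_0,\dots,\zeta_d$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Define
$$
J_\theta(x,\xi)=\begin{cases}\frac34+c_0^2\big(\varepsilon f_\theta(x)+\zeta_0+\sum_{i\ge1}\zeta_ix_i\big)&\text{on heads},\\[2pt] \frac14-c_0\,\ell(x)/K&\text{on tails}.\end{cases}
$$
Subgradients are formed from one fixed selection for $f$.

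By (13), $f_\theta$ and its subgradients are $\mathcal O(K^2)$, while $\ell$ and its gradient are $\mathcal O(K)$. Also $\varepsilon K^2=\rho\le1$. For a small enough $c_0=c_0(d)>0$, Assumption 1 therefore holds, the cost exceeds $1/2$ exactly on heads, and
$$\alpha^k:=\tfrac12+c_0\varepsilon K\lambda_k\in\big[\tfrac12,\tfrac12+\tfrac\rho2\big].$$
The worst $\alpha^k$-fraction of outcomes consists of all heads and a mass $\alpha^k-1/2$ of tails. Hence
$$\alpha^k\,\mathrm{CVaR}_{\alpha^k}[J_\theta(x,\xi)]=\tfrac12c_0^2\varepsilon\big(f_\theta(x)-2\lambda_k\ell(x)\big)+\text{const}.$$
The regret of $x$ at level $\alpha^k$ is thus at least $\frac12c_0^2\varepsilon R_{\theta,k}(x)$.

*The schedule.* Use $S'=\lfloor S\rfloor$ blocks. Block $b$ has its own independent uniform sign vector $\theta^b$. It presents the $M$ risk levels in increasing order, each for $m=\lfloor T/(S'M)\rfloor$ rounds. By (4) and (13),
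$$S'M\le T\varepsilon^2\lesssim S'M,\qquad m\ge1,\qquad mS'M\ge T/2.\tag{15}$$
Any remaining rounds repeat the last cost and risk level. We ignore their nonnegative regret.

The function variation is at most $(S'-1)\varepsilon\le V_f$. If $M=1$, the risk level is constant. If $M>1$, then $K>1$, so $\rho\le V_\alpha/S$, and the risk-level variation is at most $S'\rho\le V_\alpha$.

Let $k(t)$ be the index presented in round $t$. Let $\bar R$ be the expected sum of $R_{\theta^b,k(t)}(x_t)$ over all blocks, including the expectation over the signs. We will show that $\bar R\gtrsim T$, so we may assume $\bar R\le T$.

*The information.* A sample on tails does not depend on $\theta$. A sample on heads is equivalent to the vector
$$\big(\zeta_0,\dots,\zeta_d\big)+\varepsilon\big(f_\theta(x)-\langle\nabla f_\theta(x),x\rangle,\ \nabla f_\theta(x)\big).$$
Flipping $\theta_k$ shifts this vector by $\mathcal O\big(\gamma\varepsilon(|\psi_k(x)|+\|\nabla\psi_k(x)\|)\big)$.

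The functions $\psi_k$ and $\partial_1\psi_k$ are $\mathcal O(1)$. For $i\ge2$, the derivative $\partial_i\psi_k$ vanishes unless $|y_i^k|\ge1/4$, so $|\partial_i\psi_k|\lesssim M_i|y_i^k|=w_i|y_i^k|$. The square root of the noise density is Lipschitz and compactly supported. Therefore the squared Hellinger distance is at most a constant times the squared shift. For $n$ samples, flipping $\theta_k$ gives a squared Hellinger distance bounded by a function
$$h_k(x)\lesssim\gamma^2\varepsilon^2\big(1+P_k(x)\big)\mathbf 1\{x\in B_k\}.\tag{16}$$

If $x\in B_k$, then $P_k(x)\le P_{k'}(x)$ for every $k'$. Let $H_{b,k}$ be the sum of $h_k(x_t)$ over block $b$. Since the boxes are disjoint, (14)–(16) give
$$
\sum_{b,k}\mathbb EH_{b,k}\lesssim\gamma^2\varepsilon^2\,\mathbb E\sum_t\big(1+P_{k(t)}(x_t)\big)\lesssim\gamma^2\varepsilon^2(T+\bar R)\lesssim\gamma^2S'M.
$$
Now fix $\gamma=\gamma(d,n)$ so small that Lemma 7 applies and this sum is at most $S'M/128$.

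*The regret.* Consider a round of block $b$ with index $k$, and condition on all signs except $\theta_k^b$. The sign of $y_1^k(x_t)$ is a test for $\theta_k^b$. By Lemma 8, after averaging over the other signs,
$$\mathbb P\big(\theta_k^b\,y_1^k(x_t)\ge0\big)\ge\tfrac12\big(\tfrac34-32\,\mathbb EH_{b,k}\big).$$
The second inequality in (14) yields
$$\bar R\ge\frac{\gamma^2m}8\sum_{b,k}\Big(\frac34-32\,\mathbb EH_{b,k}\Big)\ge\frac{\gamma^2mS'M}{16}\ge\frac{\gamma^2T}{32}.$$
Hence some choice of signs gives $\mathbb E\,\mathrm{DR}(T)\gtrsim\varepsilon T\asymp\Psi_{\beta_d}$. ∎

**Remark 1.** Theorem 2 holds even if all risk levels are announced in advance. Its costs are nonsmooth and have atoms, so it does not apply to the smaller class with density bounds used in the first-order analysis of [1]. It also does not cover sample sizes that grow with $T$.

## IV. Zeroth-Order Case

Without gradients, the same framework applies, but measurements are no longer shared.

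**Theorem 3.** Let Assumptions 1 and 2 hold, with $d$ and $\alpha_{\min}$ fixed. With one function value per round, there is a policy with $\mathbb E\,\mathrm{DR}(T)=\tilde{\mathcal O}(\Psi_{1/2})$. Under the conditions of Theorem 2, every policy with $n$ function values per round has $\mathbb E\,\mathrm{DR}(T)\gtrsim\Psi_{1/2}$ on some instance. The risk levels of that instance are nondecreasing when $V_f=0$.

*Proof.* Let $\varepsilon$ solve (4) with $\beta=1/2$.

For the upper bound, keep the epochs, cells and search routines. Answer a request by playing each of $x$ and $x'$ for $\lceil\Gamma/\eta^2\rceil$ rounds, and estimate $F(z)$ and $F(z')$ by sample means. Hoeffding's inequality gives Lemma 6. Each round spent on a valid request has $G_{\alpha_I}(x_t)\le\Delta_\eta$. A group has at most $3K$ requests, so it uses $\tilde{\mathcal O}(K/\eta^2)=\tilde{\mathcal O}(K/(\eta\varepsilon))$ rounds. The proof of Theorem 1 now applies with $Q$ replaced by $1$, and gives $\tilde{\mathcal O}(T\varepsilon+SK/\varepsilon)=\tilde{\mathcal O}(\Psi_{1/2})$.

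For the lower bound, replace (12) by
$$M_1=\lfloor K\rfloor,\qquad M_2=\dots=M_d=1,\qquad w_1=\dots=w_d=1.\tag{17}$$
Then (13) holds with $1/2$ in place of $\beta_d$, and the proof of Lemma 7 covers this choice. Flipping $\theta_k$ has the same effect on an observed value as shifting $\zeta_0$ by at most $\gamma\varepsilon\mathbf 1\{x\in B_k\}$. Thus (16) holds, and the rest of the proof of Theorem 2 is unchanged. ∎

Setting $V_f=0$ and $V_\alpha=T$ in Theorems 1–3 gives the separation.

**Corollary 1.** Fix $d$, $n$ and $\alpha_{\min}\le1/2$. For a static cost on $[0,1]^d$ satisfying Assumption 1 and arbitrary risk levels in $[\alpha_{\min},1]$, the minimax expected dynamic regret is, up to logarithmic factors,
$$T^{\frac{3\cdot2^{d-1}-1}{5\cdot2^{d-1}-1}}\ \text{ with first-order feedback},\qquad T^{\frac35}\ \text{ with zeroth-order feedback}.$$
Both rates are unchanged if the risk levels are required to be nondecreasing.

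Table I includes the effect of drift.

**Table I. Order of minimax regret for arbitrary risk levels**

| Dimension | First-order | Zeroth-order |
|---|---|---|
| $1$ | $T^{1/2}+T^{2/3}V_f^{1/3}$ | $T^{3/5}+T^{5/7}V_f^{2/7}$ |
| $2$ | $T^{5/9}+T^{9/13}V_f^{4/13}$ | $T^{3/5}+T^{5/7}V_f^{2/7}$ |
| $3$ | $T^{11/19}+T^{19/27}V_f^{8/27}$ | $T^{3/5}+T^{5/7}V_f^{2/7}$ |
| $4$ | $T^{23/39}+T^{39/55}V_f^{16/55}$ | $T^{3/5}+T^{5/7}V_f^{2/7}$ |

**Remark 2.** The term $T^{(1+\beta)/(2+\beta)}V_\alpha^{\beta/(2+\beta)}$ is a weighted geometric mean of $\sqrt T$ and $T^{2/3}V_\alpha^{1/3}$. Hence
$$\Psi_\beta\lesssim\sqrt T+T^{2/3}(V_f+V_\alpha)^{1/3}.$$
If $V_\alpha\le V_f$, and in particular if the risk level is fixed, both feedback models have the classical rate $\sqrt T+T^{2/3}V_f^{1/3}$. Gradients improve the order only when the risk level varies more than the cost. For $d=1$ they remove the effect of $V_\alpha$ entirely, up to logarithms. For $d\ge2$, a single monotone sweep of the risk level already rules out $\sqrt T$ regret.

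## V. Conclusion

This paper determined, up to logarithmic factors, the minimax expected dynamic regret of CVaR learning with drifting costs and varying risk levels, for every fixed dimension and a fixed number of samples per round. Gradient feedback allows measurements to be reused across risk levels. It reduces the effective number of problems from $K$ to $K^{1-2^{1-d}}$, and no policy can reduce it by a further polynomial factor.

The results concern exponents. The upper bounds contain a factor $(\log T)^{\mathcal O(d)}$, while the gap between the two exponents in Corollary 1 is of order $2^{-d}$, so we make no claim about practical performance. The sharp dependence on $\alpha_{\min}$, growing sample sizes, and unknown variation budgets are not settled here.

## Appendix

*Proof of Lemma 1.* The right side of (4) equals
$$\max\big\{S,\ \min\{S\varepsilon^{-\beta},\,S^{1-\beta}V_\alpha^\beta\varepsilon^{-\beta}\}\big\}.$$
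It is continuous and nonincreasing in $\varepsilon$, it is at least $1$, and it equals $1+V_f\le T$ at $\varepsilon=1$. This gives existence, uniqueness and the range of the root. Up to constant factors, it equals
$$\max\Big\{1,\ \frac{V_f}\varepsilon,\ \min\Big\{\max\Big(\frac1{\varepsilon^{\beta}},\frac{V_f}{\varepsilon^{1+\beta}}\Big),\ \max\Big(\frac{V_\alpha^\beta}{\varepsilon^{\beta}},\frac{V_f^{1-\beta}V_\alpha^\beta}\varepsilon\Big)\Big\}\Big\}.$$
When $T\varepsilon^2$ is equated to a maximum or minimum of nonincreasing functions, the root is the maximum or minimum of the individual roots. Constant factors change it by at most constant factors. Solving the six monomial equations gives (1). ∎

*Proof of Lemma 2.* Choose an integer $L_1=\mathcal O(L)$ so large that $\kappa_0=(11L_1)^{-(d+1)}$ satisfies $6(2/3)^{L_1}\le\kappa_0\varepsilon/2$. Put $\kappa_i=(11L_1)^i\kappa_0$ and $\kappa=\kappa_0/2$.

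*Step 1: nested ternary search.* Let $\varphi$ be continuous and convex on a compact convex subset of $\mathbb R^i$, where $i\le d+1$. Assume that $\min\varphi\ge\varepsilon/2$ and $\max\varphi-\min\varphi\le3$. Suppose that an oracle returns $\varphi(z)+c$ with error at most $\kappa_0\varphi(z)$, where $c$ is an unknown constant. We claim that $(2L_1+1)^i$ calls produce a point $z$ and a number $y$ with
$$\varphi(z)\le(1+\kappa_i)\min\varphi,\qquad|y-c-\min\varphi|\le\kappa_i\min\varphi.$$

The case $i=0$ is one call. For $i\ge1$, let $\bar\varphi(u)$ be the minimum of $\varphi$ on the slice with first coordinate $u$. This function is convex on an interval $U$. By induction, we can evaluate it, up to the constant $c$, with relative error $\kappa'=\kappa_{i-1}\le1/(11L_1)$.

Evaluate $\bar\varphi$ at the two trisection points of the current interval, and discard the outer third next to the larger estimate. Let $u_2$ be the point with the larger estimate and $u_1$ the other point. Then $\bar\varphi(u_1)\le(1+3\kappa')\bar\varphi(u_2)$. By convexity, $\bar\varphi\ge(1-3\kappa')\bar\varphi(u_2)$ on the discarded third. After $L_1$ steps, the minimum over the remaining interval is therefore at most
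$$(1-3\kappa')^{-L_1}\min\varphi\le(1+6L_1\kappa')\min\varphi.$$

Let $\hat u$ be the point of the remaining interval closest to the midpoint of $U$. For each $u$ in that interval, $\hat u$ is a convex combination of $u$ and an end of $U$, with weight at most $2(2/3)^{L_1}$ on the end. Thus $\bar\varphi(\hat u)\le\bar\varphi(u)+6(2/3)^{L_1}$, and so $\bar\varphi(\hat u)\le(1+7L_1\kappa')\min\varphi$. A last recursive call on the slice $\hat u$ proves the claim, because $(1+\kappa')(1+7L_1\kappa')\le1+\kappa_i$.

*Step 2: building the oracle.* Run phases $\delta=1,\frac12,\frac14,\dots$, ending with the first $\delta\le\varepsilon$. Each phase performs Step 1 on $\mathcal Z$. Its base point $z_0$ is the output of the previous phase, or an arbitrary point in the first phase.

To evaluate $z$, issue the requests $(z_0,z,\eta)$ for $\eta=1,\frac12,\dots$, until the answer exceeds $\eta/\kappa$ or $\eta\le\kappa\delta$. Return the last answer. Every precision satisfies $\eta>\kappa\delta/2>\kappa\varepsilon/4$, and property 1 follows.

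Suppose that the answers are accurate. At the last precision, either $\eta\le\kappa\delta$ or $g(z)\ge\eta/\kappa-\eta-\mu$. In the second case $\eta\le2\kappa(g(z)+\mu)$. In both cases, the error $\eta+\mu$ is at most $\kappa_0\varphi(z)$, where $\varphi=g+\delta+\mu/\kappa$. Since $\kappa_{d+1}=1$, the output of the phase satisfies $\varphi\le2\min\varphi$, that is, $g\le\delta+\mu/\kappa$. This proves the bound on $\hat z$.

It also shows that in every phase
$$g(z_0)\le3\delta+\mu/\kappa\le(6\eta+\mu)/\kappa.$$
If $\eta=1$, then $g(z)\le3$. Otherwise the preceding answer was at most $2\eta/\kappa$, so
$$g(z)\le g(z_0)+2\eta/\kappa+2\eta+\mu\le10(\eta+\mu)/\kappa.\qquad\blacksquare$$

*Proof of Lemma 3.* 1) A bisected cell of width $2s$ has received at least $\tau\varepsilon/(2s)$ of the at most $\tau$ rounds. Thus there are at most $4s/\varepsilon$ cells of width $s$. This also holds for the initial width $2\rho$. In particular, all widths lie in $[\varepsilon/4,2]$. There are also at most $2\rho/s$ cells of width $s$, and the geometric mean of the two bounds is $\sqrt8K\le3K$.

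2) For a cell $I$ of width $s$,
$$g_{\alpha_I-s/2}+g_{\alpha_I+s/2}=2g_{\alpha_I}+D_I.\tag{18}$$
The map $\alpha\mapsto g_\alpha(z)$ is convex and nonnegative. Hence $g_\alpha\le2g_{\alpha_I}+D_I$ for $\alpha\in I$, and minimizing over $\nu$ gives the first claim.

The function $\phi$ is concave with slopes in $[0,1]$. The number $2D_I/s$ is the decrease in its chord slope from the left half of $I$ to the right half. Summing over the cells of width $s$ gives
$$\sum_ID_I\le s/2.\tag{19}$$
These cells therefore contribute at most $(\tau\varepsilon/s+1)s/2\le\tau\varepsilon/2+1$ to $\sum_tD_{I_t}$.

3) The difference $g_{\alpha_I+s/2}-g_{\alpha_I-s/2}$ equals $s\nu$ plus a constant. By (18), its absolute value is at most $2\Delta+D_I$ at both points. Thus $s|\nu_I-\nu_I'|\le4\Delta+2D_I$. Sum this over $I$, using part 1 and (19).

4) With $z=(x,\nu)$ and $z'=(x',\nu')$,
$$g_\alpha(z')=g_\alpha(z)+g_{\alpha'}(z')-g_{\alpha'}(z)+(\alpha-\alpha')(\nu'-\nu).$$
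The numbers $(\alpha-\alpha')/\rho$ and $\nu'-\nu$ sum to $\sigma-\sigma'$. Their product is therefore at most $(\sigma-\sigma')^2/4$. ∎

*Proof of Lemma 7, for both (12) and (17).* In the coordinates $M_ix_i$, every function in the maximum defining $f$ is $2$-strongly convex, and hence so is $f$. In the same coordinates, the functions $\psi_k$ have disjoint supports and Hessians bounded in terms of $d$. Thus $f_\theta$ is convex for small $\gamma$.

Let $k'\ne k$, let $i$ be the last coordinate in which they differ, and put $a=w_i|k_i-k_i'|\ge1$. For $l<i$ we have $w_l|k_l-k_l'|\le a$. Under (12) this follows from $w_l(M_l-1)\le w_{l+1}\le w_i$, and under (17) we have $i=1$. Therefore $\delta=|\lambda_k-\lambda_{k'}|$ satisfies
$$\delta\ge a\Big(3^i-\sum_{1\le l<i}3^l\Big)\ge3a\sqrt i.$$
It follows that $\delta\ge3$, that $P_{k'}(x^k)\le ia^2\le\delta^2/9$, and that $|k_1-k_1'|\le\delta/3$.

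Consider a point with $y^k=(u,0,\dots,0)$ and $|u|\le1/4$. At this point, the term $k'$ in the maximum defining $f$ exceeds the term $k$ by at most
$$-\delta^2+6\delta|u|+P_{k'}(x^k)+2|u||k_1-k_1'|\le\delta^2\big(-1+\tfrac12+\tfrac19+\tfrac1{18}\big)<0.$$
So the term $k$ attains the maximum. The function $W=f_\theta-2\lambda_k\ell+\lambda_k^2$ thus equals $u^2+\gamma\theta_ku$ at this point. Taking $u=-\gamma\theta_k/2$ gives $\min W\le-\gamma^2/4$.

At every point of $\mathcal X$,
$$W\ge P_k+\gamma\sum_{k'}\theta_{k'}\psi_{k'}\ge P_k-\tfrac14 ,$$
which proves the first inequality in (14). Outside $B_k$ we have $P_k\ge1/4$, so $W\ge0$. Inside $B_k$ we have $W\ge\gamma\theta_k\psi_k$, which is nonnegative when $\theta_ky_1^k\ge0$. This proves the second inequality. ∎

*Proof of Lemma 8.* Condition on the internal randomness of the policy. Stop the interaction just before the first observation that would bring the running sum of $h_t(x_t)$ above $u=1/32$.

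By backward induction, the Hellinger affinity of the two continuations from a history with remaining budget $u'$ is at least $1-u'$. Indeed, $(1-h)(1-u'+h)\ge1-u'$ for $0\le h\le u'$. The stopped transcripts therefore have affinity at least $1-u$, and total variation distance at most $\sqrt{2u}=1/4$.

Let $H=\sum_th_t(x_t)$. For any event $A$, the event $A\cap\{H\le u\}$ is determined by the stopped transcript. Writing $\mathbb P$ and $\mathbb P'$ for the two laws, in either order, we obtain
$$\mathbb P(A)-\mathbb P'(A)\le\tfrac14+\mathbb P(H>u)\le\tfrac14+32\,\mathbb EH.\qquad\blacksquare$$

## References

[1] S. Wang, Z. Wang, and K. H. Johansson, "Risk-averse learning with varying risk levels," arXiv:2512.22986, 2025.

[2] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, 2002.

[3] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

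[4] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM Journal on Optimization*, 2013.

[5] X. Liu, D. Baudry, J. Zimmert, P. Rebeschini, and A. Akhavan, "Non-stationary bandit convex optimization: A comprehensive study," arXiv:2506.02980, 2025.

[6] A. R. Cardoso and H. Xu, "Risk-averse stochastic convex bandit," in *Proc. AISTATS*, 2019.

[7] T. Soma and Y. Yoshida, "Statistical learning with conditional value at risk," arXiv:2002.05826, 2020.

[8] A. Slivkins, "Contextual bandits with similarity information," *Journal of Machine Learning Research*, 2014.

[9] A. Akhavan, K. Lounici, M. Pontil, and A. B. Tsybakov, "A conversion theorem and minimax optimality for continuum contextual bandits," arXiv:2406.05714, 2024.

[10] Y. Wang and B. Chen, "Tight regret bounds in contextual pricing with semi-parametric demand learning," SSRN preprint, 2025.

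[11] J. Giesen, J. Müller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in *Proc. NeurIPS*, 2012.

[12] Q. Dong, P. Grigas, and V. Gupta, "Beyond discretization: Learning the optimal solution path," arXiv:2410.14885, 2024.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, 1962.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, 1981.

[15] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete & Computational Geometry*, 1993.

[16] I. Koutis, "Simple parallel and distributed algorithms for spectral graph sparsification," arXiv:1402.3851, 2014.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
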